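# How Small Can a Linearization of the Sugeno Integral Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drissi Oudghiri, Perny, Spanjaard and Hachimi linearize the Sugeno integral of a $k$-minitive capacity on $n$ agents with $\Theta(n^k)$ variables and constraints. We determine how far this size can be reduced, for a fixed finite scale and for formulations whose integer variables are binary. For fixed $k\ge3$, the best worst-case size is $n^{k/3}$ up to a factor $O(\sqrt{\log n})$. With coefficients limited to $b\ge\log_2 n$ bits, it is $n^{k/3}+\sqrt{n^k/b}$ up to the same factor. For arbitrary capacities and unrestricted coefficients, it is $2^{n/3}$ up to a factor $O(n^{1/6})$. The construction also closes the exponent gap left by Hrubeš and Talebanfard for polytopes separating subsets of the Boolean cube. Finally, when size is unrestricted, a capacity with $F$ focal sets needs exactly $\lceil\log_2F\rceil$ integer variables.

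## 1 INTRODUCTION

When $n$ tasks are distributed among $n$ agents who grade them on a qualitative scale, the grades $u_{ij}$ cannot be added. Drissi Oudghiri et al. [6] therefore evaluate an assignment by the Sugeno integral $S_v(y)$ of the grades $y_i$ that the agents obtain. Their general solution method is a mixed integer program (MIP) in two parts. The first contains the assignment constraints and the equations $y_i=\sum_ju_{ij}z_{ij}$. The second, a *linearization*, makes a variable $w$ equal to $S_v(y)$ at the optimum.

Their linearization has size $\Theta(n2^n)$ in general and $\Theta(n^k)$ for $k$-minitive capacities. Since it can be reused in any combinatorial problem, they conclude by asking for better ones. Two resources matter: the size and the number of integer variables.

**Example 1** *Four agents form two teams, and each team needs one satisfied member:*
$$S_v(y)=(y_1\vee y_2)\wedge(y_3\vee y_4).$$
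*The program of [6] has a selector variable for each member of each team. The selectors are declared continuous there, but must be read as binary: at $y=(\frac12,\frac12,\frac12,\frac12)$, setting them to $\frac12$ gives the value $1$. Theorem 4 below shows that two integer variables are necessary and sufficient here.*

Two lines of earlier work are closest to ours.

– The first concerns size. Hrubeš and Talebanfard [9] show that every $X\subseteq\{0,1\}^n$ is the set of 0/1 points of a polytope of extension complexity $O(2^{n/2})$, and that some $X$ require $2^{(1-o(1))n/3}$. These are the best bounds we know of. Our size lower bound adapts their counting argument. Our main contribution is a construction that attains its exponent, for $k$-minitive capacities as well as for their problem.

– The second concerns integer variables. Cevallos, Weltge and Zenklusen [5] give lower bounds for compact formulations of classical polytopes. Lubin, Vielma and Zadik [10] give a midpoint criterion that applies at any size. We show that this criterion is exact for every Sugeno integral.

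The construction stores the capacity in the digits of large numbers, as bit-extraction arguments do for neural networks [2]. It reads the digits by the folding technique of [4], in the sawtooth form known for the square function [3, 14]. The point is that folding needs no integer variable once the square of the folded number is available, and that this square is cheap to compute.

Section 2 gives the definitions. Section 3 constructs the small formulations, and Section 4 proves the corresponding lower bounds. Section 5 treats the number of integer variables.

## 2 THE SUGENO INTEGRAL AND ITS LINEARIZATIONS

As in [6], grades are encoded by equally spaced numbers, here $\mathbb L=\{0,1/L,\dots,1\}$. The scale is fixed, and $n\ge3$. Hidden constants may depend on $L$, and on $k$ when $k$ is fixed.

**Definition 1** *A capacity is a nondecreasing function $v:2^{[n]}\to\mathbb L$ with $v(\emptyset)=0$ and $v([n])=1$. Its Sugeno integral at $y\in[0,1]^n$ is*
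$$S_v(y)=\bigvee_{A\subseteq[n]}\Big(v(A)\wedge\bigwedge_{i\in A}y_i\Big).\tag{1}$$

**Definition 2** *A nonempty set $A$ is focal if $v(A\setminus\{i\})<v(A)$ for all $i\in A$. A nonempty set $B$ is co-focal if adding any $i\in B$ to $[n]\setminus B$ increases $v$. Its mass is then $\overline m(B)=v([n]\setminus B)$. The capacity is $k$-minitive if every co-focal set has at most $k$ elements.*

These sets carry the nontrivial ordinal Möbius and co-Möbius masses. The last condition is Definition 6(i) of [6]; we do not use the more restrictive condition in their Proposition 3.

Every set of positive value contains a focal set of the same value, so the maximum in (1) can be restricted to focal sets. Moreover, for $0<\lambda\le1$,
$$v(A)\ge\lambda\iff A\text{ meets every co-focal }B\text{ with }\overline m(B)<\lambda.\tag{2}$$
One direction is monotonicity. For the other, if $v(A)<\lambda$, enlarge $A$ to a maximal set of value below $\lambda$ and take its complement.

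**Definition 3** *A linearization of $v$ is a system of linear equations and inequalities in $y$, $w$, real variables $t$ and integer variables $z$ such that, for every $y\in[0,1]^n$, the largest feasible $w$ is $S_v(y)$. It is binary if it contains the bounds $0\le z\le1$.*

The *size* of a system is its number of variables plus its number of constraints. A system is *$b$-bit*, for an integer $b\ge1$, if its coefficients and constants are integers of absolute value at most $2^b$. Otherwise they may be arbitrary reals.

## 3 SMALL FORMULATIONS

We use two standard devices.

– *Products* [7]. If $x$ has value $0$ or $1$ and $f\in[0,1]$, the constraints $0\le q\le x$ and $f+x-1\le q\le f$ have the unique solution $q=xf$.

– *Horner's rule.* A constraint with integer coefficients of $D$ bits can be replaced by $O(1+D/b)$ real variables and $b$-bit constraints. One writes the coefficients in base $2^b$ and accumulates one digit position at a time.

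### 3.1 Reduction to tests

A *test* for $X\subseteq\{0,1\}^n$ is a linear system in $x$ and auxiliary real variables which, for $x\in\{0,1\}^n$, is feasible exactly when $x\in X$. For $\ell\in[L]$, let
$$X_\ell=\{x\in\{0,1\}^n: v(\{i:x_i=0\})\ge\ell/L\}.$$

**Lemma 1** *If every $X_\ell$ has a $b$-bit test of size at most $s$, then $v$ has a binary $b$-bit linearization of size $O(s+n)$ with $n+L$ binary variables.*

**Proof** Take binary variables $x_1,\dots,x_n,e_1,\dots,e_L$. Apply the test for $X_\ell$ to the product vector $e_\ell x$, and impose
$$w\le y_i+x_i\quad(i\in[n]),\qquad Lw\le\sum_\ell e_\ell.$$
Fix $x$ and let $A=\{i:x_i=0\}$. The choice $e_\ell=0$ is always feasible, and $e_\ell=1$ is feasible exactly when $v(A)\ge\ell/L$. The largest $w$ is therefore $v(A)\wedge\bigwedge_{i\in A}y_i$. Maximizing over $x$ gives (1). ■

Suppose that $v$ is $k$-minitive. Write each co-focal set of mass below $\ell/L$ as a $k$-tuple, repeating elements if necessary, and let $T_\ell$ be the set of these tuples. By (2),
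$$x\in X_\ell\iff x_{i_1}\cdots x_{i_k}=0\ \text{ for all }(i_1,\dots,i_k)\in T_\ell.\tag{3}$$
For $k=2$, the $n$ aggregated inequalities $\sum_{j:(i,j)\in T_\ell}x_j\le n(1-x_i)$ form a test. Hence size $O(n)$ suffices for the 2-minitive capacities used in the experiments of [6].

### 3.2 Reading digits without integer variables

**Lemma 2** *Let $M$ be an integer with $0\le M\le2^{D-1}$. Consider the linear system*
$$t_0=0,\qquad t_D=\mu,\qquad\sum_{j=0}^{D-1}2^j(t_{j+1}-t_j)=\mu',$$
$$t_j\le t_{j+1},\qquad t_j+t_{j+1}\le2^j\qquad(0\le j<D).$$
*If $\mu=M$ and $\mu'=M^2$, its unique real solution is $t_j=\operatorname{dist}(M,2^j\mathbb Z)$.*

**Proof** Given $t_0=0$ and $t_D=M$, telescoping yields
$$\sum_{j<D}(t_{j+1}-t_j)(2^j-t_j-t_{j+1})=\sum_{j<D}2^j(t_{j+1}-t_j)-M^2.$$
The inequalities make every factor on the left nonnegative. The third equation therefore holds exactly when every product vanishes. So the system is equivalent to the two boundary conditions together with
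$$t_j=\min\{t_{j+1},\,2^j-t_{j+1}\}\qquad(0\le j<D).$$
This recursion determines $t$ from $t_D$. The numbers $\operatorname{dist}(M,2^j\mathbb Z)$ satisfy it, equal $M$ at $j=D$, and vanish at $j=0$. ■

**Example 2** *For $M=5$ and $D=4$, the solution is $(t_0,\dots,t_4)=(0,1,1,3,5)$. The third equation reads $1+0+8+16=25$.*

### 3.3 Checking all tuples at once

Given 0/1 vectors $x^1,\dots,x^k$, call a tuple $(i_1,\dots,i_k)$ *active* if $x^1_{i_1}=\dots=x^k_{i_k}=1$.

**Proposition 1** *Fix $k\ge3$ and let $p=\lceil k/2\rceil$. Let $N,K,I,J$ be powers of two with $I\le N^p$ and $J\le N^{k-p}$, and set*
$$D=\frac{2N^k\log_2(4K)}{IJ}.$$
*For every $T\subseteq\{0,\dots,N-1\}^k$ and every $b\ge1$, there is a $b$-bit system in $x^1,\dots,x^k\in\mathbb R^N$ and auxiliary real variables, of size*
$$O\big(N+I+J+D+(N+J)D/b\big),$$
*with the following property. For 0/1 vectors with at most $K$ active tuples, it is feasible exactly when no tuple of $T$ is active.*

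**Proof** We build an integer $M$ one of whose digits counts the active tuples of $T$. We then compute $M$ and $M^2$ and apply Lemma 2.

*Step 1: packing.* Choose powers of two $a_1,\dots,a_k\le N$ of the form
$$(a_1,\dots,a_p)=(1,\dots,1,a,N,\dots,N),$$
$$(a_{p+1},\dots,a_k)=(N,\dots,N,a',1,\dots,1),$$
with products $I$ and $J$ respectively. The runs of $1$'s and $N$'s may be empty. Put $c_j=N/a_j$ and write each index as $i_j=h_jc_j+r_j$, with $0\le h_j<a_j$ and $0\le r_j<c_j$. A tuple thus becomes a pair $(h,r)$.

Let $\sigma_j=c_1\cdots c_{j-1}$ and $C=c_1\cdots c_k=N^k/(IJ)$. The map $\pi(r)=\sum_jr_j\sigma_j$ is a bijection onto $\{0,\dots,C-1\}$. We use Kronecker substitution in base $\beta=4K$, noting that $\beta^{2C}=2^D$. Define
$$P_j(h_j)=\sum_{r_j<c_j}\beta^{r_j\sigma_j}x^j_{h_jc_j+r_j},\qquad W(h)=\sum_{r:(h,r)\in T}\beta^{C-1-\pi(r)},$$
$$M=\sum_hW(h)\prod_{j=1}^kP_j(h_j).$$
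The $W(h)$ are constants. Expanding the products gives
$$M=\sum_{(h,r')\text{ active}}\ \sum_{r:(h,r)\in T}\beta^{C-1+\pi(r')-\pi(r)}=\sum_{e=0}^{2C-2}d_e\beta^e.$$
Each active tuple contributes at most once to each exponent, so $0\le d_e\le K$. The exponent $C-1$ occurs exactly when $r=r'$. Hence $d_{C-1}$ is the number of active tuples of $T$.

Since $K\le(\beta-1)/3$, we have $\sum_{e<E}d_e\beta^e\le\beta^E/3$ for every $E$. In particular, $M\le2^{D-1}$ and $\operatorname{dist}(M,\beta^C\mathbb Z)=\sum_{e<C}d_e\beta^e$. This distance is at most $\beta^{C-1}/3$ if $d_{C-1}=0$, and at least $\beta^{C-1}$ otherwise. Thus
$$\text{no tuple of }T\text{ is active}\iff2\operatorname{dist}(M,\beta^C\mathbb Z)\le\beta^{C-1}.\tag{4}$$

*Step 2: multiplying a real variable by $M$.* Let $\Gamma=N^k2^D$, and let $\xi$ be a variable with value in $[0,1/\Gamma]$. Starting from $f_0=\xi$, define
$$f_j(h_1,\dots,h_j)=f_{j-1}(h_1,\dots,h_{j-1})\,P_j(h_j)\qquad(1\le j\le p),$$
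$$g_p(h_{p+1},\dots,h_k)=\sum_{h_1,\dots,h_p}W(h)\,f_p(h_1,\dots,h_p),$$
$$g_j(h_{j+1},\dots,h_k)=\sum_{h_j}g_{j-1}(h_j,\dots,h_k)\,P_j(h_j)\qquad(p<j\le k).$$
Then $g_k=\xi M$. Each $W(h)$ and each partial product of the $P_j$ is below $\beta^C$, and there are at most $N^k$ indices $h$. All these values therefore lie in $[0,1]$. After expanding $P_j$, the definitions become linear equations in products of a 0/1 value with a variable in $[0,1]$. The product device enforces them exactly.

Stage $j\le p$ uses $Na_1\cdots a_{j-1}$ products. This is at most $I$ if $a_j=N$. Otherwise all earlier $a_l$ equal $1$, and it is $N$. Symmetrically, stage $j>p$ uses $Na_{j+1}\cdots a_k\le\max\{J,N\}$ products. The definition of $g_p$ takes $J$ equations and no product. The total size is $O(N+I+J)$.

*Step 3: squaring and testing.* Apply Step 2 to $\xi=1/\Gamma$ and multiply the result by $\Gamma$. This gives a variable $\mu$ forced to equal $M$. Apply a second copy to $\xi=\mu/\Gamma^2$ and multiply the result by $\Gamma^2$. This gives $\mu'=M^2$. Add the system of Lemma 2 and the inequality $2t_{D/2}\le\beta^{C-1}$. By (4), the whole system has the required property.

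*Step 4: shortening the coefficients.* Generate the constants $2^j$, $j\le D$, as variables, by $D$ doublings. The constraints that still have coefficients larger than $2$ are:

– the $J$ equations defining $g_p$;

– at most $N$ equations at each stage with $c_j>1$;

– the $O(1)$ rescaling equations of Step 3, and the third equation of Lemma 2.

After clearing denominators, the rescaling equations have $O(D+\log N)$-bit coefficients, and the others have $O(D)$-bit coefficients. Horner's rule gives the announced size. ■

### 3.4 The resulting linearizations

**Theorem 1** *Fix $k\ge3$. For every $b\ge\log_2n$, every $k$-minitive capacity has a binary $b$-bit linearization with $n+L$ binary variables and size*
$$O\Big(\big(n^{k/3}+\sqrt{n^k/b}\,\big)\sqrt{\log n}\Big).$$

**Proof** Let $s=(n^{k/3}+\sqrt{n^k/b})\sqrt{\log_2n}$. Let $N$ be the power of two with $n\le N<2n$, and let $K=N^k$. By (3), Proposition 1 gives a test for $X_\ell$: take $T=T_\ell$ and let every $x^j$ be $x$ padded with zeros.

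Let $J$ be the largest power of two not exceeding $N^{k/3}$, so that $N\le J\le N^{k-p}$. Let $I$ be the largest power of two not exceeding $\min\{s,N^p\}$. Since $b\ge\log_2n$, we have $s=O(n^{k/2})$, and hence $I=\Theta(s)$. Then
$$D=O\Big(\frac{n^{2k/3}\log n}{s}\Big)=O(s),\qquad\frac{(N+J)D}{b}=O\Big(\frac{n^k\log n}{sb}\Big)=O(s).$$
The test has size $O(s)$, and Lemma 1 concludes. ■

Taking $b=\lceil\log_2n\rceil$ gives size $O(n^{k/2})$, and taking $b=\lceil n^{k/3}\rceil$ gives $O(n^{k/3}\sqrt{\log n})$. For $k\le5$, the complete assignment MIP therefore has size $O(n^2)$, the order of the number of assignment variables alone.

**Theorem 2** *Every $X\subseteq\{0,1\}^n$ has a test of size $O(2^{n/3})$. Consequently, every capacity has a binary linearization of size $O(2^{n/3})$ with $n+L$ binary variables.*

**Proof** Split the coordinates into three groups of at most $\lceil n/3\rceil$ elements, and let $N=2^{\lceil n/3\rceil}$. Let $x^j$ be the unit vector indicating the pattern of $x$ on group $j$. Multiplying literals along a binary tree computes it with $O(N)$ products. Exactly one triple is active.

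Let $T$ consist of the triples that encode points outside $X$. Apply Proposition 1 with $k=3$, $K=1$, $I=J=N$ and $b=D=4N$. The size is $O(N)$. Lemma 1 gives the second assertion. ■

Adding $0\le x\le1$ and projecting onto $x$ gives a polytope of extension complexity $O(2^{n/3})$ whose set of 0/1 points is $X$. This improves the upper bound $O(2^{n/2})$ of [9] and meets the exponent of their lower bound.

## 4 LOWER BOUNDS ON THE SIZE

For a nonempty family $\mathcal H$ of $k$-subsets of $[n]$, let $v_{\mathcal H}(A)=1$ if $A$ meets every member of $\mathcal H$, and $0$ otherwise. Its co-focal sets are the members of $\mathcal H$. We thus obtain $2^{\binom nk}-1$ distinct $k$-minitive capacities.

We use Warren's theorem [13] in the form that allows zero signs [1]: if $q\ge r$, then $q$ real polynomials of degree at most $d$ in $r$ variables take at most $(8edq/r)^r$ sign patterns in $\{-,0,+\}^q$.

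**Theorem 3** *Let $1\le k\le n$. Among the capacities $v_{\mathcal H}$:*

*(i) at most $2^{40s^3}$ have a binary linearization of size at most $s$, even with arbitrary real coefficients;*

*(ii) at most $2^{24bs^2}$ have a $b$-bit linearization of size at most $s$, binary or not.*

*Both bounds hold even if exactness is required only for $y\in\{0,1\}^n$.*

**Proof** We may assume $s\ge n+1\ge4$. Split equations into inequalities and pad with zeros, so that there are $2s$ inequalities, $s$ real auxiliary variables and $s$ integer variables. The system has at most $r=8s^2$ coefficients. It determines $v_{\mathcal H}$, since $v_{\mathcal H}(A)=1$ exactly when the system is feasible with $y=\mathbf 1_A$ and $w=1$.

In case (ii), each coefficient has at most $2^{3b}$ possible values, which proves the bound.

In case (i), fix $A$ and $z\in\{0,1\}^s$. What remains is a system $Qt\le c$, whose entries are linear forms in the coefficients. Its feasibility depends only on the signs of the minors of $[Q\mid c]$. Indeed, by Farkas' lemma it is infeasible exactly when some extreme ray $u$ of $\{u\ge0:u^\top Q=0\}$ has $u^\top c<0$. The support of such a ray is a minimal dependent set of rows. By Cramer's rule, up to a common scalar, its entries are signed minors of $Q$ and $u^\top c$ is a minor of $[Q\mid c]$.

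Over all $A$ and $z$, there are at most $2^{n+s}2^{3s+1}\le2^{5s}$ minors. Each has degree at most $s+1$ in the coefficients, and their signs determine $v_{\mathcal H}$. Since $8e(s+1)\le8s^2$, Warren's theorem bounds the number of sign patterns by $(2^{5s})^{8s^2}$. ■

Comparing these counts with $2^{\binom nk}-1$, for fixed $k$ and for $k=\lfloor n/2\rfloor$, gives the following.

**Corollary 1** *For fixed $k$, all but a vanishing fraction of the capacities $v_{\mathcal H}$ require size $\Omega(n^{k/3})$ in every binary linearization, and size $\Omega(n^{k/3}+\sqrt{n^k/b})$ in every binary $b$-bit linearization. Some general capacities require size $\Omega(2^{n/3}n^{-1/6})$ in every binary linearization.*

**Remark 1** *These bounds also apply to any binary assignment MIP that is valid for all utility matrices and in which, as in [6], the utilities enter only through $y_i=\sum_ju_{ij}z_{ij}$, with $\sum_jz_{ij}=1$. For matrices with constant rows, the equations defining $y$ simply fix it. Deleting them leaves a system that is exact on $\{0,1\}^n$.*

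**Remark 2** *The restriction to binary variables in (i) is necessary. With $I=J=1$, Step 2 of Proposition 1 computes $M$ in size $O(n)$. One general integer variable $z$ then expresses (4) as $0\le M-\beta^Cz\le\beta^{C-1}/2$.*

## 5 THE NUMBER OF INTEGER VARIABLES

The least number of integer variables can be determined for each capacity. The lower bound uses the midpoint argument of [10], and the upper bound a standard logarithmic encoding (see [12]).

**Theorem 4** *If $v$ has $F$ focal sets, the least number of integer variables in a linearization of $v$, of any size and binary or not, is $\lceil\log_2F\rceil$.*

**Proof** For each focal set $A$, choose a solution with $y=v(A)\mathbf 1_A$ and $w=v(A)$. If there are fewer than $\log_2F$ integer variables, two distinct focal sets $A,A'$ receive integer vectors that agree modulo $2$. The midpoint of their solutions is again a solution.

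Assume $v(A)\le v(A')$ and let $\theta=(v(A)+v(A'))/2$. At the midpoint, $w=\theta$. Since both values are positive, $\{i:y_i\ge\theta\}=A\cap A'$. By (1), exactness requires $v(A\cap A')\ge\theta$. But if $A\not\subseteq A'$, then $v(A\cap A')<v(A)\le\theta$ because $A$ is focal. If $A\subsetneq A'$, then $v(A)<v(A')$ because $A'$ is focal, and again $v(A\cap A')<\theta$. This is a contradiction.

Conversely, give the focal sets distinct codes $\gamma_A\in\{0,1\}^{\lceil\log_2F\rceil}$. With binary $z$ and real $\alpha_A\ge0$, impose
$$\sum_A\alpha_A=1,\qquad\sum_A\alpha_A\gamma_A=z,$$
$$w\le\sum_A\alpha_Av(A),\qquad w\le y_i+\sum_{A\not\ni i}\alpha_A\quad(i\in[n]).$$
A vertex of the cube is not a proper convex combination of other vertices, so $\alpha$ selects a single focal set. Formula (1) concludes. ■

**Example 3** *For $k\ge2$ and $n$ divisible by $2k-1$, form teams of $2k-1$ agents, and let $\mathcal H$ contain all $k$-subsets of each team. A focal set of $v_{\mathcal H}$ takes $k$ agents from every team. At least*
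$$\frac n{2k-1}\log_2\binom{2k-1}k$$
*integer variables are therefore needed. This is about $0.528n$ for $k=2$, and the coefficient of $n$ tends to $1$ as $k$ grows. The $n+L$ binary variables of Section 3 are thus optimal in the worst case, up to a constant factor.*

The formulation in Theorem 4 lists all focal sets, which may be exponentially more numerous than the co-focal sets. At the cost of two logarithmic factors, the list can be avoided. The proof adapts sample compression by boosting [8, 11].

**Theorem 5** *If $v$ has $F$ focal sets and $G$ co-focal sets, it has a binary linearization of size polynomial in $n$ and $G$ with $O(\log(2F)\log n\log(nG))$ binary variables.*

**Proof** A *hint* is a singleton, or a set $B\setminus\{i\}$ with $B$ co-focal and $i\in B$. Given a level $\lambda$ and a list of hints, the *greedy procedure* starts from the complement of their union. It scans the agents and drops each one whose removal leaves a set of value at least $\lambda$.

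Fix a focal set $A$ and let $\lambda=v(A)$. Let $\mathcal T$ be the family of minimal sets of value at least $\lambda$. Its members are focal, and it contains $A$.

To each $i\notin A$, attach the hint $\{i\}$. To each $i\in A$, attach $B\setminus\{i\}$, where $B$ is co-focal, $\overline m(B)<\lambda$ and $B\cap A=\{i\}$. Such a $B$ exists by (2). All these hints avoid $A$, and a member of $\mathcal T$ that avoids the hint of $i$ agrees with $A$ on $i$. So the hints of any list of agents make the greedy procedure return a member of $\mathcal T$ that agrees with $A$ on those agents.

Let $\kappa=\lceil\log_2(2F)\rceil\le n+1$. Given positive weights on the agents, sample $3\kappa$ agents independently in proportion to their weights. Since $F(3/4)^{3\kappa}<1$, some sample excludes every member of $\mathcal T$ that differs from $A$ on more than a quarter of the total weight. For this sample, the greedy output errs on at most a quarter of the weight.

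Start with unit weights and repeat for $R=5\lceil\log_2n\rceil$ rounds, each time tripling the weights of the agents on which the output errs. The final total weight is at most $n(3/2)^R<3^{R/2}$. Every agent is therefore wrong in fewer than $R/2$ rounds, and the majority of the outputs is $A$.

Consider a polynomial-size Boolean circuit that reads a level and $R$ lists of $3\kappa$ hints, and computes this majority set $A'$. It outputs the bits $x_i=[i\notin A']$ and $e_\ell=[v(A')\ge\ell/L]$, evaluating $v$ by (2). It has $O(\kappa R\log(nG))$ input bits, and every focal set occurs as $A'$. Declare only the inputs binary, enforce the gates by products and complements, and add the two families of inequalities on $w$ from Lemma 1. By (1), this is a linearization. ■

## 6 CONCLUSION

Table 1 summarizes how far the linearization of [6] can be reduced. In each row the exponent is determined exactly.

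| Capacity | Coefficients | Size in [6] | Lower bound | Construction |
|---|---|---|---|---|
| 2-minitive | integers of value $n^{O(1)}$ | $\Theta(n^2)$ | $\Omega(n)$ | $O(n)$ |
| $k$-minitive, fixed $k\ge3$ | integers of value $n^{O(1)}$ | $\Theta(n^k)$ | $\Omega(n^{k/2}/\sqrt{\log n})$ | $O(n^{k/2})$ |
| $k$-minitive, fixed $k\ge3$ | unrestricted | $\Theta(n^k)$ | $\Omega(n^{k/3})$ | $O(n^{k/3}\sqrt{\log n})$ |
| general | unrestricted | $\Theta(n2^n)$ | $\Omega(2^{n/3}n^{-1/6})$ | $O(2^{n/3})$ |

**Table 1:** Worst-case size of binary linearizations on a fixed finite scale.

The formulations of Theorems 1 and 2 rely on exact arithmetic, and we make no claim about their behavior in floating-point solvers. It remains open whether the factors $\sqrt{\log n}$ and $n^{1/6}$ can be removed, and whether size polynomial in $n$ and $G$ is always compatible with $O(\log F)$ integer variables.
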